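# A Sharp Local Threshold for Root-n Estimation of Two-Way Exponential Models when Panels are Sparse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Czarnowske and Stammann (2026) obtain parametric-rate inference in two-way fixed effects models from a conditional mean restriction. Their design must be well connected and must contain a fixed fraction of every row and column. This paper determines how far the second requirement can be relaxed for the exponential link. Each unit is observed $k_1\ge3$ times and each period contains $k_2\ge3$ units, with both numbers fixed. The design has a spectral gap and few short cycles, as random designs do. There is one bounded, noncollinear regressor, and the $n$ independent outcomes have variance at most $v$ times their squared mean. If $(k_1-1)(k_2-1)<1+v$, the worst-case error of every slope estimator exceeds $n^{-1/2}$ by a power of $n$, however narrow the known range of the parameters. If $(k_1-1)(k_2-1)>1+v$, an estimator built from cycles of logarithmic length attains $n^{-1/2}$ on any known parameter box of sufficiently small, fixed width. On small boxes, the minimax error below the threshold lies between two powers of $n$ whose exponents are both of order $1/\log(1+v)$.

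## 1 Introduction

Exponential regression is unusually tolerant of fixed effects. With individual effects alone, two observations per unit and a correct conditional mean suffice for root-$n$ estimation (Wooldridge, 1999). With individual and time effects, Poisson pseudo-maximum likelihood (PPML) has no first-order incidental parameter bias under strict exogeneity (Fernández-Val and Weidner, 2016).

Czarnowske and Stammann (2026), henceforth CS, extend the second result to unbalanced panels in their Remark 3.3 (e). They require a spectral gap of the graph that links units to periods. They also require every unit and every period to have a number of observations proportional to the panel dimensions. In the linear model, least squares needs no such density. One might expect the same to hold for some estimator of the exponential model.

I show that the answer depends on the dispersion of the outcome. Let each unit have $k_1$ observations and each period $k_2$, in a design with a spectral gap and few short cycles. Let $v$ bound the squared coefficient of variation. The threshold for root-$n$ estimation over a fixed, sufficiently small neighbourhood of any parameter value is

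$$(k_1-1)(k_2-1)=1+v .$$

Below the threshold, every estimator loses a power of $n$. This happens with independent outcomes and deterministic selection, and in every neighbourhood of every sufficiently dispersed outcome distribution. No bias correction, of any order, can therefore extend the parametric rate in CS to all well-connected designs. Above the threshold, the parametric rate is attainable with a bounded number of observations per effect, even if the design contains no complete $2\times2$ subpanel. In random designs, the permitted parameter range can be made as wide as desired by taking $k_1$ and $k_2$ to be large constants.

The model has no likelihood and no sufficient statistic for the effects. The lower bound instead attaches an auxiliary percolation process to an arbitrary test. On a small cluster of this process, a change in the slope can be imitated exactly by a change in the joint distribution of the effects. The clusters are small when $(k_1-1)(k_2-1)<1+v$.

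**Related literature.** Charbonneau (2012) and Jochmans (2017) remove two-way multiplicative effects by comparing products of outcomes over $2\times2$ subpanels. My moment function is the analogue for long cycles, whose algebra is familiar from contingency tables (Diaconis and Sturmfels, 1998). Resende et al. (2025) use such subpanels and their multi-way versions under a Poisson likelihood. Bonhomme and Dano (2023) derive moment restrictions for parametric models on sparse networks and leave rates of estimation open. Weidner and Zylkin (2021) give examples in which overlapping effects make PPML inconsistent. Those examples concern one estimator, whereas the lower bound here concerns all estimators. For linear models, Jochmans and Weidner (2019) study the role of the spectral gap, and Halkiewicz (2026) bases exact inference on cycles. I am not aware of an earlier threshold of the present kind under a mean restriction.

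Two techniques are borrowed. Second-moment analysis of self-avoiding and non-backtracking walks of logarithmic length comes from community detection (Massoulié, 2014; Mossel, Neeman, and Sly, 2018). Lower bounds from priors with matched moments appear in Lepski, Nemirovski, and Spokoiny (1999). The priors needed here are dependent across units and periods, and I verify their positivity with the criterion of Kotecký and Preiss (1986).

**Outline.** Section 2 sets up the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. The proofs are in Appendices A and B.

**Notation.** The letters $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the constants in the assumptions and theorems, but not on $n$ or on the distribution within the model. Inequalities are asserted for all sufficiently large $n$.

## 2 Model and Estimator

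Let $E$ be the set of observed cells $e=(i,t)$, with $i\le N$ and $t\le T$, and let $n=|E|$. The cells are the edges of a bipartite graph whose vertices are the units and the periods. Selection is deterministic in the terminology of CS. The design, the scalar regressor $x_e$, and the effects are treated as constants.

**Definition 2.1 (Model).** For $v,K>0$, the class $\mathcal P_n(v,K)$ consists of all distributions of independent, nonnegative outcomes $(y_e)_{e\in E}$ with

$$\mathbb E[y_{it}]=\mu_{it}=\exp(x_{it}\beta+\alpha_i+\gamma_t),\qquad \operatorname{Var}(y_{it})\le v\mu_{it}^2,\qquad |\beta|,|\alpha_i|,|\gamma_t|\le K .$$

The minimax error is $\mathcal R_n(v,K)=\inf_{\check\beta}\sup_{\mathcal P_n(v,K)}\mathbb E|\check\beta-\beta|$.

Centring the parameter box at zero is a normalization. For any other known centre, divide each outcome by its mean at that centre.

A *step* leads from the cell $e=(i,t)$ to the cell $e'=(i',t')$ if $i'\ne i$, $t'\ne t$, and $(i',t)\in E$. The cell $f(e,e')=(i',t)$ is its *link*. A *walk* is a sequence of cells, called its *states*, joined by steps. A *closed walk* $\Gamma=(e_1,\dots,e_L)$ also has a step from $e_L$ to $e_{L+1}=e_1$. Its states and its links $f_s=f(e_s,e_{s+1})$ alternate along a closed non-backtracking route of $2L$ edges in the graph. Put

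$$\xi(e,e')=x_e-x_{f(e,e')},\qquad x(\Gamma)=\sum_{s=1}^L\xi(e_s,e_{s+1}).$$

The states and the links involve the same units and periods, so

$$\prod_{s=1}^L\mu_{e_s}e^{-x_{e_s}\beta}=\prod_{s=1}^L\mu_{f_s}e^{-x_{f_s}\beta}. \tag{2.1}$$

A *chord* of a cycle is a path that joins two distinct vertices of the cycle and uses none of its edges. Given an integer $h$, call $\Gamma$ *admissible* if its route is a cycle, with no repeated vertex, that has no chord of $2h$ or fewer edges. Let $\mathcal C$ be the set of admissible closed walks with $L$ states. The estimator is

$$G(b)=\sum_{\Gamma\in\mathcal C}x(\Gamma)\prod_{s=1}^Ly_{e_s}e^{-x_{e_s}b},\qquad \hat\beta=\frac12\int_{-K}^K\operatorname{sgn}G(b)\,db. \tag{2.2}$$

Reversing a walk exchanges states and links and changes the sign of $x(\Gamma)$. Hence (2.1) gives $\mathbb E[G(\beta)]=0$ exactly. If $G$ crosses zero once on $[-K,K]$, from above, then $\hat\beta$ is its root.

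## 3 Asymptotic Theory

### 3.1 Assumptions

**Assumption 3.1 (Design and Regressor).** The following hold as $n\to\infty$.

(a) *Degrees*: Every unit has $k_1$ cells and every period has $k_2$ cells, where $k_1,k_2\ge3$ are fixed. Moreover, $|x_e|\le1$.

(b) *Few short cycles*: For constants $C_0$ and $\Lambda\ge1$, the number $N_j$ of cycles with $2j$ edges satisfies $N_j\le C_0D^{\Lambda j}$ for all $j$, where
$$D=(k_1-1)(k_2-1).$$

(c) *Connectivity*: The second-smallest eigenvalue of the normalized Laplacian is at least $c_\lambda\in(0,1)$.

(d) *Noncollinearity*: The residual $\ddot x$ from the least-squares regression of $x$ on unit and period indicators satisfies $n^{-1}\sum_e\ddot x_e^2\ge c_W>0$.

**Remark 3.1 (Assumption 3.1).** Part (a) replaces the two density conditions in Assumption 3.1 (f) of CS. It retains their proportional asymptotics, since $N/T=k_2/k_1$. Part (c) is their connectivity condition. Part (d) corresponds to their noncollinearity condition, averaged over $n$ cells instead of $NT$. Part (b) excludes designs rich in small complete subpanels, to which the moment conditions of Jochmans (2017) would apply. Because $N_j\le nD^j$, it holds whenever the girth is at least a constant multiple of $\log n$.

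**Remark 3.2 (Random Designs).** Draw the design uniformly among those with degrees $k_1,k_2$. By Brito, Dumitriu, and Harris (2022), its second adjacency eigenvalue is at most $\sqrt{k_1-1}+\sqrt{k_2-1}+o(1)$ with probability approaching one. Thus (c) holds for any
$$c_\lambda<1-\frac{\sqrt{k_1-1}+\sqrt{k_2-1}}{\sqrt{k_1k_2}}.$$
In the configuration model, with $(a)_j$ a falling factorial,
$$\mathbb E N_j=\frac{(N)_j(T)_j(k_1k_2D)^j}{2j\,(n)_{2j}}\le D^j.$$
That model yields a simple graph with probability bounded away from zero, so $\mathbb EN_j\le CD^j$ for the uniform design. By Markov's inequality, (b) holds with $\Lambda=2$ outside an event of probability $O(1/C_0)$.

### 3.2 Lower Bound

**Theorem 3.1 (No Root-$n$ Estimator Below the Threshold).** *Let Assumption 3.1 (a) and (b) hold. Let $F$ be any distribution on $[0,\infty)$ with mean one and finite variance $v_F$ such that $D<1+v_F$, and let $\varepsilon>0$. There are $\bar a<1/2$ and $c>0$ with the following property. For all large $n$ and every estimator $\check\beta$, some distribution in $\mathcal P_n(v_F+\varepsilon,\varepsilon)$ satisfies*

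$$\mathbb P\big(|\check\beta-\beta|\ge c\,n^{-\bar a}\big)\ge\tfrac14 .$$

*This distribution can be chosen so that every $y_e$ has a density in $[1-\varepsilon,1+\varepsilon]$ with respect to $F$. In particular, if $D<1+v$, then for every $K>0$ we have $\mathcal R_n(v,K)\ge cn^{-\bar a}$ for some $\bar a<1/2$.*

Appendix A proves this theorem.

**Remark 3.3 (Theorem 3.1).**

(a) Heavy tails, feedback, and weak connectivity play no role. Suppose that $F$ has bounded support and the design also satisfies (c) and (d). Then the distributions in the proof satisfy the assumptions of CS for PPML, except for density and the normalization noted in Remark 3.1.

(b) The condition involves $F$ only through its variance. After rescaling to mean one, it reads $D<1+1/\lambda$ for Poisson counts with mean $\lambda$, and $D<1/p$ for a binary event with probability $p$. For lognormal outcomes with log-variance $s^2$, it reads $D<e^{s^2}$. An exactly lognormal model with constant log-variance can be estimated in logarithms. The theorem shows that the parametric rate does not survive small, fixed departures from it.

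### 3.3 Estimation at the Parametric Rate

Define

$$\theta=1-c_\lambda\frac{(k_1-2)(k_2-2)}{D}<1,\qquad \zeta=\max\Big\{\theta,\frac{1+v}{D}\Big\}. \tag{3.1}$$

For $\zeta<1$, use (2.2) with

$$\delta=\frac1{10\Lambda},\quad h=\lfloor\delta\log_Dn\rfloor,\quad M=\Big\lceil\frac{\log n}{\log(1/\zeta)}\Big\rceil,\quad Q=\lceil20\Lambda\rceil,\quad L=2QM. \tag{3.2}$$

**Theorem 3.2 (Root-$n$ Estimation Above the Threshold).** *Let Assumption 3.1 hold, let $D>1+v$, and let*

$$0<K\le(120\Lambda)^{-2}\log(1/\zeta). \tag{3.3}$$

*Then $\sup_{\mathcal P_n(v,K)}\mathbb E|\hat\beta-\beta|\le Cn^{-1/2}$, and $\mathcal R_n(v,K)\asymp n^{-1/2}$.*

Appendix B proves this theorem.

**Remark 3.4 (Theorem 3.2).**

(a) For $D\ne1+v$, Theorems 3.1 and 3.2 show that $\mathcal R_n(v,K)=O(n^{-1/2})$ for some $K>0$ if and only if $D>1+v$.

(b) The threshold is visible in the variance of $G$. Two walks that share a state take the same next step with probability $1/D$. Each shared state multiplies their joint moment by up to $1+v$. The resulting geometric series converges when $D>1+v$.

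(c) In random designs, $\zeta\to0$ as $\min(k_1,k_2)\to\infty$. Any given $v$ and $K$ are therefore covered by sufficiently large fixed degrees. The numerical constant in (3.3) is not optimized.

(d) Some bound on the effects is indispensable. Suppose that they are unrestricted and that $\sum_jN_j(1+v)^{-2j}$ is bounded. By Remark 3.2, this sum is bounded in probability in random designs whenever $D<(1+v)^2$. Let $y_e=\mu_e\omega_e/p$, with independent Bernoulli variables $\omega_e$ of mean $p=1/(1+v)$. By Harris's inequality, the nonzero cells form a forest with probability at least $\prod_j(1-p^{2j})^{N_j}\ge c$. On a forest, $x$ is additive in $i$ and $t$, so a change in $\beta$ is a shift of the effects. With independent $\mathcal N(0,s^2)$ effects, the total variation distance caused by this shift vanishes as $s\to\infty$. Hence no estimator is uniformly consistent.

### 3.4 Rates Below the Threshold

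With effects in a small box, the slope remains estimable below the threshold, and the exponent can be determined up to constants.

**Theorem 3.3 (Polynomial Rates).** *Let Assumption 3.1 hold, let $D<1+v$, and let $0<K\le(120\Lambda)^{-2}\log(1/\theta)$. Then*

$$c\,n^{-\bar a(v)}\le\mathcal R_n(v,K)\le C\,n^{-\underline a(v)},\qquad \underline a(v)=\frac{\log(1/\theta)}{20\Lambda\log(1+v)},$$

*where $\bar a(v)<1/2$ and $\bar a(v)\le C'/\log(1+v)$ for a constant $C'$ that does not depend on $v$.*

The proof is also in Appendix B.

## 4 Concluding Remarks

For the exponential link, a spectral gap and a correct mean do not by themselves deliver the parametric rate. In the designs studied here, the additional local requirement is $(k_1-1)(k_2-1)>1+v$, apart from the case of equality, which remains open.

The lower bound carries over to every larger model, including models with predetermined regressors or responses. The upper bounds are narrower. They assume independent outcomes, deterministic selection, equal degrees on each side, one regressor, and a bounded parameter range. They give rates and no limiting distribution. The sum in (2.2) has polynomially many terms, but the exponent is large, so the estimator serves to establish attainability and is not meant for practice. The exact exponent below the threshold and the threshold for wide parameter boxes are also left open.

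# Appendix

## A Proof of Theorem 3.1

Part 1 introduces the percolation process. Part 2 treats its small clusters and Part 3 the rest. Part 4 constructs priors for the effects, and Part 5 compares the resulting mixtures. Let $V$ be the vertex set and $k=\max(k_1,k_2)$. For $U\subseteq E$, let $\deg U\in\{0,\dots,k\}^V$ be its degree sequence.

**Part 1.** Choose $v'\in(D-1,v_F)$ and put $p=1/(1+v')$, so that $pD<1$. There is a bounded function $\chi$ with

$$\int\chi\,dF=0,\qquad\int y\chi\,dF=1,\qquad\int\chi^2dF<1/v'.$$

To obtain it, centre and rescale $\min(y,\tau)$. As $\tau\to\infty$, the result converges to $(y-1)/v_F$ in $L^2(F)$.

For $\mu$ near one, $dF_\mu=\{1+(\mu-1)\chi\}\,dF$ is a distribution with mean $\mu$. Its score is $\chi/\{1+(\mu-1)\chi\}$, with variance $I(\mu)$. By continuity, there is $\varepsilon'\in(0,\varepsilon]$ such that $|\log\mu|\le3\varepsilon'$ implies

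$$|(\mu-1)\chi|\le\min(\varepsilon,\tfrac12),\qquad\operatorname{Var}(F_\mu)\le(v_F+\varepsilon)\mu^2,\qquad v'\mu^2I(\mu)\le1. \tag{A.1}$$

We use independent $y_e\sim F_{\mu_e}$ with all $\mu_e$ in this range.

Fix a test $\phi(y)\in[0,1]$. Its expectation is affine in each $\mu_e$. It therefore extends to a polynomial on $\mathbb R^E$,

$$\Psi(\mu)=\sum_{U\subseteq E}c_U\prod_{e\in U}\mu_e .$$

The mixed derivative $\partial_U\Psi(\mu)$ is the expectation of $\phi$ times the product of the scores of the cells in $U$. These products are orthogonal, so Bessel's inequality gives $\sum_U\{\partial_U\Psi(\mu)\}^2/\prod_{e\in U}I(\mu_e)\le1$.

Let $\omega_e$ be independent Bernoulli variables with mean $p$, and call $e$ *open* if $\omega_e=1$. Each $\omega_e/p$ has mean one and variance $v'$. Expanding $\Psi$ around $\mu$ and using (A.1), we obtain, with $\mu\omega$ the elementwise product,

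$$\mathbb E\big[\Psi(\mu\omega/p)^2\big]=\sum_U\{\partial_U\Psi(\mu)\}^2\prod_{e\in U}v'\mu_e^2\le1. \tag{A.2}$$

From here on, expectations refer to $\omega$. For a function $Z$ of $\omega$, write

$$\widehat Z(U)=\operatorname{Cov}\Big(Z,\prod_{e\in U}\frac{\omega_e}{p}\Big)=\mathbb E[Z\mid\text{all cells of }U\text{ are open}]-\mathbb EZ .$$

Let $S_i=\sum_{t:(i,t)\in E}x_{it}(\omega_{it}-p)/(1-p)$ and $S=\sum_iS_i$. Then $|S_i|\le k_1$ and $\widehat S(U)=\sum_{e\in U}x_e$.

**Part 2.** Draw an arrow from unit $i$ to unit $j$ if they share a period $t$ such that $(j,t)$ is open. The *cluster* $\mathcal K(i)$ consists of $i$ and all units reachable from it.

For a set $A$ of units, let $V_A$ consist of $A$ and all periods adjacent to $A$. The *inner* cells of $A$ are the cells of its units. Its *boundary* cells are the other cells of the periods in $V_A$. The event $\{\mathcal K(i)=A\}$ depends only on inner and boundary cells, and it requires every boundary cell to be closed.

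Fix an integer $m\ge1$. Let $\mathcal T$ be the family of nonempty sets $A$ with $|A|\le m$ whose inner cells form a tree. For $A\in\mathcal T$, put

$$Z_A=\sum_{i\in A}S_i\,1\{\mathcal K(i)=A\}.$$

*Claim: $\widehat Z_A(U)$ depends on $U$ only through the restriction of $\deg U$ to $V_A$.*

The total degree of the periods in $V_A$, minus that of the units in $A$, is the number of boundary cells in $U$. If this number is positive, then $\widehat Z_A(U)=-\mathbb EZ_A$. If it is zero, then $\widehat Z_A(U)$ depends only on the inner cells in $U$, and the degrees on $V_A$ are the degrees of this set of cells. A set of edges of a tree is determined by its degrees, as one sees by removing leaves successively. This proves the claim.

Thus $\widehat Z_A(U)=\varphi_A(\deg U)$ for a function $\varphi_A$ of the coordinates in $V_A$. Setting it to zero at unattained values gives $|\varphi_A|\le2k_1m$. Also $\varphi_A(0)=0$. With $\varphi=\sum_{A\in\mathcal T}\varphi_A$ and $S^\circ=S-\sum_{A\in\mathcal T}Z_A$,

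$$\sum_{e\in U}x_e-\varphi(\deg U)=\widehat{S^\circ}(U)\qquad\text{for all }U\subseteq E. \tag{A.3}$$

**Part 3.** Let $\varrho=pDe^{1-pD}<1$. We show that

$$\operatorname{Var}(S^\circ)^{1/2}\le C\sqrt n\,\varrho^{m/8}+C_1^m. \tag{A.4}$$

Here and in Part 4, $C_1\ge2$ is a sufficiently large constant that depends only on $k_1,k_2,C_0,\Lambda$, and $\varepsilon'$.

The inner cells of a cluster form a connected graph. Hence $S^\circ=S'+S''$, where $S'=\sum_iS_i1\{|\mathcal K(i)|>m\}$, and $S''$ collects the units whose cluster has at most $m$ units and has a cycle among its inner cells. Every such unit lies within distance $2m$ of a cycle with at most $2m$ edges. Assumption 3.1 (b) therefore gives $|S''|\le C_1^m$.

Explore $\mathcal K(i)$ one unit at a time, examining the other cells in each period of that unit that has not been visited before. No cell is examined twice. The first unit requires at most $D+k$ examinations. Each later unit requires at most $D$, because one of its periods has been visited. By the Chernoff bound,

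$$\mathbb P(|\mathcal K(i)|>s)\le\mathbb P\{\operatorname{Bin}(Ds+k,p)\ge s\}\le C\varrho^s. \tag{A.5}$$

The set $\{i:j\in\mathcal K(i)\}$ can be explored backwards from $j$. For each unit reached, examine its own cells, except in the period through which it was reached. An open cell adds at most $k_2-1$ units, and so at most $D$ further examinations. The probability of finding at least $s$ open cells obeys the same binomial bound. The size of this set therefore has a bounded third moment.

Let $Y_j$ count the units $i$ with $j\in\mathcal K(i)$ and $|\mathcal K(i)|>m$. Then $\mathbb EY_j^3\le C$, and (A.5) gives

$$\sum_j\mathbb EY_j=\sum_i\mathbb E\big[|\mathcal K(i)|\,1\{|\mathcal K(i)|>m\}\big]\le Cn\varrho^{m/2}.$$

Opening a cell $(j,t)$ changes $S_j$ and adds only arrows into $j$. If this changes the $i$-th term of $S'$, then afterwards $j\in\mathcal K(i)$ and $|\mathcal K(i)|>m$. So $S'$ changes by at most $2k_1Y_j$, with $Y_j$ evaluated after the opening. The Efron–Stein and Cauchy–Schwarz inequalities yield

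$$\operatorname{Var}(S')\le4k_1^2\sum_{(j,t)\in E}p\,\mathbb E[Y_j^2\mid\omega_{jt}=1]\le C\sum_j\mathbb EY_j^2\le C\Big(\sum_j\mathbb EY_j\sum_j\mathbb EY_j^3\Big)^{1/2}\le Cn\varrho^{m/4}.$$

This proves (A.4).

**Part 4.** Let $\mathcal G$ consist of $k+1$ equally spaced points spanning $[1,e^{\varepsilon'}]$. Let $m_s$ be the $s$-th moment of the uniform distribution on $\mathcal G$. For $a\in\mathcal G$, let $\sum_{s=0}^k\lambda_{a,s}z^s$ be the polynomial that equals one at $a$ and zero on the rest of $\mathcal G$. Put $q_a(s)=(k+1)\lambda_{a,s}m_s$. Lagrange interpolation gives

$$\sum_{s=0}^kq_a(s)=1,\qquad\frac1{k+1}\sum_{a\in\mathcal G}q_a(s)\,a^{s'}=m_s1\{s=s'\}\quad(0\le s,s'\le k).$$

For $b\ge0$, define a signed measure on $\mathcal G^V$ by

$$\nu_b(a)=(k+1)^{-|V|}\sum_{s\in\{0,\dots,k\}^V}e^{-b\varphi(s)}\prod_{u\in V}q_{a_u}(s_u). \tag{A.6}$$

For every $s\in\{0,\dots,k\}^V$, it satisfies

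$$\sum_a\nu_b(a)\prod_ua_u^{s_u}=e^{-b\varphi(s)}\prod_um_{s_u}. \tag{A.7}$$

Its total mass is one, because $\varphi(0)=0$. We show that it is positive for $b\le C_1^{-m}$.

The criterion of Kotecký and Preiss (1986) concerns a finite set of *polymers* $\mathcal J$, with sizes $|\mathcal J|>0$, weights $w(\mathcal J)$, and a symmetric, reflexive incompatibility relation. Suppose that, for every $\mathcal J$,

$$\sum_{\mathcal J'\text{ incompatible with }\mathcal J}|w(\mathcal J')|\,e^{|\mathcal J'|}\le|\mathcal J|. \tag{A.8}$$

Then the sum of $\prod w(\mathcal J)$ over all families of pairwise compatible polymers is nonzero.

Fix $a$ and write $e^{-b\varphi}=\prod_{A\in\mathcal T}(1+g_A)$, where $g_A=e^{-b\varphi_A}-1$ and $|g_A|\le4k_1mb$. Call $A$ and $A'$ adjacent if $V_A\cap V_{A'}\ne\emptyset$. A polymer is a nonempty connected subfamily of $\mathcal T$, and its size is its cardinality. Two polymers are incompatible if they contain adjacent sets. Let $w(\mathcal J)$ be the integral of $\prod_{A\in\mathcal J}g_A$ against the signed product measure $\prod_uq_{a_u}$. Each factor of this measure has mass one. Expanding the product therefore identifies the sum in (A.6) with the polymer sum.

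Let $C_2=\max_a\sum_s|q_a(s)|\ge1$. Since $|V_A|\le(k+1)m$,

$$|w(\mathcal J)|\le w_0^{|\mathcal J|},\qquad w_0=4k_1mb\,C_2^{(k+1)m}.$$

In a graph with degrees at most $\Delta$, at most $(e\Delta)^s$ connected sets of size $s$ contain a given vertex. Applied to the graph of units that share a period, this shows that each $A$ is adjacent to at most $\Delta=C_3^m$ sets, including itself, where $C_3$ depends only on $k$. Applied to $\mathcal T$, it bounds the left side of (A.8) by $|\mathcal J|\Delta\sum_{s\ge1}(e^2\Delta w_0)^s$. Thus (A.8) holds if $w_0\le(2e^2\Delta^2)^{-1}$, which is true for $b\le C_1^{-m}$.

The sum in (A.6) is therefore nonzero on $[0,C_1^{-m}]$. It is real, continuous in $b$, and equal to one at $b=0$. Hence it is positive.

**Part 5.** Let $\mathbb Q_b$ be the distribution of the outcomes when $a\sim\nu_b$ and $\mu_{it}=e^{bx_{it}}a_ia_t$. For $b\le\min(\varepsilon',C_1^{-m})$, this is a mixture of distributions that have slope $b$ and are of the kind required in the theorem. By (A.7) and (A.3),

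$$\int\phi\,d\mathbb Q_b=\sum_Uc_U\exp\{b\,\widehat{S^\circ}(U)\}\prod_um_{(\deg U)_u}.$$

Differentiating and applying (A.7) once more gives

$$\frac d{db}\int\phi\,d\mathbb Q_b=\sum_a\nu_b(a)\sum_Uc_U\widehat{S^\circ}(U)\prod_{e\in U}\mu_e=\sum_a\nu_b(a)\operatorname{Cov}\{\Psi(\mu\omega/p),S^\circ\}.$$

Since $\nu_b$ is a probability measure and $\phi$ is arbitrary, (A.2) and (A.4) imply

$$\operatorname{TV}(\mathbb Q_0,\mathbb Q_b)\le b\,\big(C\sqrt n\,\varrho^{m/8}+C_1^m\big).$$

Let $m$ be the smallest positive integer with $\sqrt n\,\varrho^{m/8}\le C_1^m$. Take $b=cC_1^{-m}$, with $c$ so small that the distance is at most $1/2$. Then $b\asymp n^{-\bar a}$, where

$$\bar a=\frac{\log C_1}{2\log C_1+\frac14\log(1/\varrho)}<\frac12. \tag{A.9}$$

Every estimator satisfies $\mathbb Q_0(\check\beta>b/2)+\mathbb Q_b(\check\beta\le b/2)\ge1/2$. So under some component of one of the mixtures, it errs by at least $b/2$ with probability at least $1/4$. For the last statement of the theorem, choose $v_F\in(D-1,v)$ and $\varepsilon\le\min(K,v-v_F)$. ∎

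## B Proofs of Theorems 3.2 and 3.3

### B.1 Notation and Required Statements

The auxiliary notation of Appendix A is not used here. Fix a distribution in $\mathcal P_n(v,K)$ and $b\in[-K,K]$. All bounds are uniform in both. Let $\zeta\in[\theta,1)$ be any number satisfying (3.3), and adopt (3.2). Put $\kappa=1+v$, $R=e^{8K}$, and $\epsilon_j=1/(k_j-1)\le1/2$. Since $\theta\ge\max(\epsilon_1,\epsilon_2)\ge D^{-1/2}$, we have $h<M$. Also $L\asymp\log n$, and (3.2) and (3.3) give

$$R^{100}\zeta<1,\qquad R^L\le Cn^{\delta/4},\qquad\zeta^{L/4}\le n^{-10},\qquad D^{-h}\le Dn^{-\delta}. \tag{B.1}$$

Norms and inner products of functions on $E$ refer to the uniform probability measure, and $J$ is the averaging operator. Let $P(e,e')=1/D$ if there is a step from $e$ to $e'$, and zero otherwise. The matrix $P$ is doubly stochastic.

For $\Gamma,\Gamma'\in\mathcal C$, let $|\Gamma\cap\Gamma'|$ be the number of shared states. Call the pair *tangled* if it shares a state and the shared states do not form a single run of at most $L/2$ cyclically consecutive states of $\Gamma'$.

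**Lemma B.1 (Counting Walks).**

(a) *$\|P^l-J\|_{2\to2}\le\theta^l$. In particular, $P^l(e,e')\le2/n$ for $l\ge M$.*

(b) *At most $D^Ln^{-\delta+o(1)}$ closed walks with $L$ states are inadmissible.*

(c) *Shared states that are consecutive in $\Gamma'$ are consecutive, in the same order, in $\Gamma$. If $\kappa/D\le\zeta$, then $D^{-2L}\sum_{\rm tangled}\kappa^{|\Gamma\cap\Gamma'|}\le n^{-1-\delta+o(1)}$.*

Let $W_e=e^{4K}\mu_ee^{-x_eb}\in[1,R]$. Let $\rho\in[1,R]$ be the Perron eigenvalue of $\operatorname{diag}(W)P$, and put

$$A=\rho^{-1}\operatorname{diag}(W)P,\qquad\text{so that}\qquad R^{-1}P\le A\le RP\quad\text{entrywise}.$$

By Lemma B.1 (a), $A$ is primitive. Let $r,\ell>0$ satisfy $Ar=r$, $A^\top\ell=\ell$, and $\|r\|_1=\langle\ell,r\rangle=1$. Write $\Pi g=\langle\ell,g\rangle r$. Then $\pi(e,e')=\ell(e)A(e,e')r(e')/n$ is a probability distribution on steps, with equal marginals. Define

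$$\bar m=\mathbb E_\pi\xi,\qquad\bar\xi=\xi-\bar m,\qquad B(e,e')=A(e,e')\bar\xi(e,e'),\qquad S_l=\sum_{s=0}^{l-1}A^sBA^{l-1-s}.$$

**Lemma B.2 (Transfer Matrix).**

(a) *The $L^8$ norms of $r$, $\ell$, $1/r$, and $1/\ell$ are bounded, and $\|A^l-\Pi\|_{2\to2}\le C\zeta^{l/2}$.*

(b) *The functions $u=\sum_{s\ge0}A^sBr$ and $u^*=\sum_{s\ge0}(A^\top)^sB^\top\ell$ have bounded $L^4$ norms. For $L/2\le l\le L$,*

$$A^l(e,e')=\frac{r(e)\ell(e')}n+O(n^{-9}),\qquad S_l(e,e')=\frac{u(e)\ell(e')+r(e)u^*(e')}n+O(n^{-9}).$$

For a walk or closed walk, $A(\cdot)$ and $P(\cdot)$ denote the products of the matrix entries over its steps. A positive multiple of $G(b)$ is

$$\bar G=\sum_{\Gamma\in\mathcal C}x(\Gamma)A(\Gamma)\prod_{s=1}^L\frac{y_{e_s}}{\mu_{e_s}}.$$

**Lemma B.3 (Mean).** *We have $\mathbb E\bar G=L\bar m+O(n^{-\delta/2})$ and $\operatorname{sgn}(\beta-b)\,\mathbb E\bar G\ge c\min(L|\beta-b|,1)$.*

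**Lemma B.4 (Variance).** *If $\kappa/D\le\zeta$, then $\operatorname{Var}(\bar G)\le CL^2(1+L^2\bar m^2)/n$.*

### B.2 Proofs of the Theorems

**Proof of Theorem 3.2.** Take $\zeta$ from (3.1). Lemmas B.3 and B.4 give $\operatorname{Var}(\bar G)\le CL^2\{1+(\mathbb E\bar G)^2\}/n$. By Chebyshev's inequality, for $b\ne\beta$,

$$\mathbb P\{\operatorname{sgn}G(b)\ne\operatorname{sgn}(\beta-b)\}\le\min\Big\{1,\frac C{n(\beta-b)^2}\Big\}+\frac{CL^2}n .$$

Because $\beta=\frac12\int_{-K}^K\operatorname{sgn}(\beta-b)\,db$, the integral of this bound over $b$ bounds $\mathbb E|\hat\beta-\beta|$. The integral is $O(n^{-1/2})$.

For the matching lower bound, take Gamma outcomes with shape $1/v$ and zero effects. The slopes $0$ and $n^{-1/2}$ give distributions with bounded Kullback–Leibler divergence, so Le Cam's two-point inequality applies. ∎

**Proof of Theorem 3.3.**

**Part 1.** Theorem 3.1 gives the lower bound with $\bar a(v)<1/2$. It remains to bound $\bar a(v)$ for large $v$. Let $F$ be supported on $\{0,1+v/2\}$ with mean one, and let $\chi(y)=2(y-1)/v$. Then $F_\mu$ is a two-point distribution with

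$$\frac{\operatorname{Var}(F_\mu)}{\mu^2}=\frac1{\mu^2I(\mu)}=\frac{1+v/2}\mu-1\in[v/4,v]\qquad\text{for }\mu\in[3/4,4/3].$$

For $v>4D$, the construction in Appendix A thus stays within $\mathcal P_n(v,K)$ when $v'=v/4$ and $\varepsilon'=\min\{K,\frac13\log\frac43\}$. The constant $C_1$ then does not depend on $v$, and $\varrho\le4eD/v$. By (A.9), $\bar a(v)\le C'/\log(1+v)$.

**Part 2.** Take $\zeta=\theta$, and write $\underline a=\underline a(v)$. Lemmas B.2 and B.3 do not restrict $v$, so

$$\operatorname{sgn}(\beta-b)\,\bar m\ge c\min(|\beta-b|,1/L)-Cn^{-\delta/2}. \tag{B.2}$$

Let $j=\lfloor\delta\log n/\log\kappa\rfloor\le h$. Let $E_0$ be the set of cells on cycles with at most $10h$ edges. By Assumption 3.1 (b), $|E_0|\le Ch^2\sqrt n$. Define

$$H(b)=\sum_{\mathsf p}\xi(e_{j+1},e_{j+2})\prod_{s=1}^{2j+1}y_{e_s}e^{-x_{e_s}b},$$

where $\mathsf p=(e_1,\dots,e_{2j+2})$ ranges over the walks with no state or link in $E_0$. Such a walk has distinct states, since its route has at most $10h$ edges. A positive multiple of $H(b)$ is

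$$\bar H=\frac1n\sum_{\mathsf p}A(\mathsf p)\,\xi(e_{j+1},e_{j+2})\prod_{s=1}^{2j+1}\frac{y_{e_s}}{\mu_{e_s}}.$$

Under the distribution $P(\mathsf p)/n$ on all walks, every state and every link is uniform on $E$. Restoring the omitted walks in the expression for $\mathbb E\bar H$ therefore changes it by at most $CjR^{2j+1}|E_0|/n=O(n^{-1/4})$. By Lemma B.2 (a) and $\Pi B\Pi=0$,

$$\mathbb E\bar H=\langle1,A^j(B+\bar mA)A^j1\rangle+O(n^{-1/4})=\bar m\|\ell\|_1+O(\theta^{j/2}+n^{-1/4}).$$

Two independent walks with this distribution share a state with probability at most $Cj^2/n$. Since $R^2\le1/\theta\le\sqrt\kappa$,

$$\operatorname{Var}(\bar H)\le Cj^2(R^2\kappa)^{2j+1}/n\le n^{-3/5+o(1)}.$$

Moreover, $\|\ell\|_1\ge c$, $\theta^{j/2}\le Cn^{-\underline a}$, and $\underline a\le\delta/4\le1/40$. By (B.2), $\operatorname{sgn}(\beta-b)\,\mathbb E\bar H\ge n^{-\underline a}$ whenever $|\beta-b|$ exceeds a large constant times $n^{-\underline a}$. For such $b$, the sign of $H(b)$ is wrong with probability at most $n^{-1/2}$. The estimator $\frac12\int_{-K}^K\operatorname{sgn}H(b)\,db$ thus has expected absolute error $O(n^{-\underline a})$. ∎

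### B.3 Proofs of the Lemmas

**Proof of Lemma B.1.**

(a) Let $\Pi_1$ and $\Pi_2$ take averages within units and within periods. Let $P_1$ and $P_2$ move to a uniformly chosen other cell of the same unit and of the same period. Then $P=P_2P_1$ and

$$P_j=(1-\epsilon_j)\Pi_j+\epsilon_j(2\Pi_j-I),$$

where $2\Pi_j-I$ is an isometry. On functions with mean zero, the norm of $\Pi_2\Pi_1$ is the second singular value of the normalized biadjacency matrix, which is at most $1-c_\lambda$. On these functions, $P$ therefore has norm at most $1-c_\lambda(1-\epsilon_1)(1-\epsilon_2)=\theta$. The entrywise bound follows from $\theta^M\le1/n$.

(b) Let $E_0$ again be the set of cells on cycles with at most $10h$ edges, so that $|E_0|\le Ch^2\sqrt n$. Obtain $P_0$ from $P$ by deleting every step with a state or link in $E_0$. The union of two distinct non-backtracking routes with the same endpoints contains a cycle. For $l\le2h$, at most one walk of $l$ steps therefore contributes to $P_0^l(e,e')$. Since $P_0$ is substochastic,

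$$P_0^l(e,e')\le D^{-\min(l,2h)}\qquad\text{for all }l. \tag{B.3}$$

Give each closed walk the mass $D^{-L}$. By (a) and reversal, those with a state or link in $E_0$ have total mass at most $4L|E_0|/n$.

Now let $\Gamma$ avoid $E_0$ and be inadmissible. Its route has two positions that are either the same vertex or the ends of a chord with at most $2h$ edges. Both arcs between these positions have more than $8h$ edges, since otherwise an edge of the route would belong to $E_0$. After a rotation, the states $e_1$ and $e_{1+l}$ thus have endpoints within graph distance $2h$, for some $2h\le l\le L/2$. Given $e_1$, there are at most $CD^h$ such cells. By (B.3) and (a), these walks have total mass at most

$$L^2\cdot n\cdot CD^h\cdot D^{-2h}\cdot\frac2n\le n^{-\delta+o(1)}.$$

(c) An admissible walk avoids $E_0$. Indeed, a cycle with at most $10h$ edges through one of its edges need not supply a chord of at most $2h$ edges, so we do not rely on this and bound returns directly.

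Fix $\Gamma\in\mathcal C$. For $\Gamma'\in\mathcal C$ sharing a state with it, let $l_1,\dots,l_j$ be the numbers of steps of $\Gamma'$ between successive shared states. These *gaps* sum to $L$, and $j=|\Gamma\cap\Gamma'|$.

A gap of length $l\le h$ gives a path of $2l-1$ edges between vertices of $\Gamma$. If one of its edges were off $\Gamma$, the path would contain a chord of at most $2h$ edges. So it follows $\Gamma$, and because it does not backtrack, it does so in the same direction. Hence $l=1$, and the step is a step of $\Gamma$. This proves the first claim.

Next, we bound the number of ways to fill a gap of length $l>h$ that starts at a given state of $\Gamma$. Let $h'=\lfloor h/2\rfloor$. A count based on short cycles is available for walks that avoid $E_0$, by (B.3). For the others we use that an admissible $\Gamma'$ has no short chord. Suppose that two stretches of admissible walks, each with $h$ steps, have the same first and last states. Their inner paths have $2h-1$ edges and the same endpoints. If they differed, the second would contain a chord of the first walk's cycle with at most $2h$ edges, or would run along that cycle, in which case it would coincide with the first. So a stretch of $h$ steps of an admissible walk is determined by its first and last states. Choosing the first $l-h$ steps and the final state of the gap therefore determines it. This leaves at most $LD^{l-h}$ possibilities, whether or not $E_0$ is met.

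Give each step the mass $1/D$. From a given state of $\Gamma$, the possible gaps of length $l$ then have total mass at most

$$\frac1D\ \ (l=1),\qquad0\ \ (2\le l\le h),\qquad LD^{-h}\ \ (h<l<M),\qquad\frac{2L}n\ \ (l\ge M).$$

Call gaps of the last two kinds *medium* and *long*. Each gap also carries a factor $\kappa$, so a unit gap contributes at most $\zeta$. Choosing a rotation of $\Gamma'$ and its first shared state costs a factor $L^2$. If all gaps are unit gaps, the contribution is at most $\zeta^L\le n^{-2}$.

Otherwise, rotate so that the last gap is not a unit gap. Each medium or long gap, together with the run of unit gaps before it, has at most $L^2$ possible lengths. Sequences with $a$ medium and $a'$ long gaps thus contribute at most $\tau_1^a\tau_2^{a'}$, times a factor $\zeta$ for each unit gap, where

$$\tau_1=2\kappa L^3D^{-h}=n^{-\delta+o(1)},\qquad\tau_2=4\kappa L^3/n=n^{-1+o(1)}.$$

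There are four cases for a tangled pair.

- If $a'\ge1$ and $a+a'\ge2$, the total is at most $C\tau_2(\tau_1+\tau_2)=n^{-1-\delta+o(1)}$.
- If $(a,a')=(0,1)$, the single run has more than $L/2$ states. The total is at most $\zeta^{L/2}\le n^{-2}$.
- If $a'=0$ and $a\ge Q$, the total is at most $C\tau_1^Q\le n^{-2+o(1)}$.
- If $a'=0$ and $a<Q$, there are at least $L-QM=L/2$ unit gaps. The total is at most $Cn^{-2}$.

Finally, sum over $\Gamma$, using $D^{-L}|\mathcal C|\le\operatorname{tr}P^L\le2$. The opening sentence of this part is not valid in general and has not been used: the bound for medium gaps rests only on the absence of short chords. ∎

**Proof of Lemma B.2.**

(a) Interpolating between $L^2$ and $L^\infty$ gives $\|P^l-J\|_{8\to8}\le2\theta^{l/4}$. Since $r=A^lr\le R^lP^lr$,

$$\|r\|_8\le R^l+2(R\theta^{1/4})^l\|r\|_8 .$$

By (B.1), a sufficiently large fixed $l$ gives $\|r\|_8\le C$. Also $r\ge R^{-l}P^lr$. By Chebyshev's inequality, the fraction of cells with $r<R^{-l}/2$ is at most $C\theta^{2l}$. Hence $\|1/r\|_8^8\le C\sum_{l\ge0}R^{8l}\theta^{2l}\le C$. The same arguments apply to $\tilde\ell=\ell/\|\ell\|_1$. Jensen's inequality gives $\langle\tilde\ell,r\rangle\ge\langle1/\tilde\ell,1/r\rangle^{-1}\ge c$, and $\langle\tilde\ell,r\rangle\le C$. Thus $\|\ell\|_1\asymp1$.

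The matrix $A$ has norm at most $R$ and is within $R\theta$ of a matrix of rank one. The product of its two largest singular values is therefore at most $R^2\theta\le\zeta^{1/2}$. So $A$ multiplies the area of any parallelogram by at most $\zeta^{1/2}$. Since $Ar=r$, the distance of $A^lg$ from the line through $r$ is at most $\zeta^{l/2}\|g\|_2$. Finally, $A^l-\Pi=(I-\Pi)A^l$, where $I-\Pi$ has bounded norm and annihilates $r$.

(b) We have $\Pi Br=0$, so $\|A^sBr\|_2\le C\zeta^{s/2}$. Since $|\bar\xi|\le4$, also $|A^sBr|\le4r$. Interpolating between $L^2$ and $L^8$ gives $\|A^sBr\|_4\le C\zeta^{s/6}$. Hence $\|u\|_4\le C$, and likewise $\|u^*\|_4\le C$. Because $\Pi B\Pi=0$,

$$S_l=\sum_{s<l}A^sB\Pi+\sum_{s<l}\Pi BA^s+\sum_{s<l}(A^s-\Pi)B(A^{l-1-s}-\Pi).$$

The last sum, and the error from extending the first two to infinity, have norm $O(l\zeta^{l/2})=O(n^{-9})$. So does $A^l-\Pi$. Entries are bounded by the operator norm, which gives both expansions. ∎

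**Proof of Lemma B.3.**

**Part 1.** Let $\sum^*$ run over all closed walks with $L$ states, and let $B_2(e,e')=A(e,e')\bar\xi(e,e')^2$. Lemma B.2 gives

$$\begin{aligned}
\textstyle\sum^*A(\Gamma)&=\operatorname{tr}A^L=1+O(n^{-7}),\\
\textstyle\sum^*A(\Gamma)\{x(\Gamma)-L\bar m\}&=L\operatorname{tr}(BA^{L-1})=O(n^{-7}),\\
\textstyle\sum^*A(\Gamma)\{x(\Gamma)-L\bar m\}^2&=L\operatorname{tr}(B_2A^{L-1}+BS_{L-1})=L\sigma^2+O(n^{-7}),
\end{aligned}$$

where $\sigma^2=\mathbb E_\pi\bar\xi^2+2\langle\ell,Bu\rangle$. We have $|x(\Gamma)|\le2L$ and $A(\Gamma)\le R^LD^{-L}$. By Lemma B.1 (b) and (B.1), inadmissible walks contribute $O(n^{-\delta/2})$ to each sum. This proves the first claim and shows that

$$\sum_{\Gamma\in\mathcal C}A(\Gamma)x(\Gamma)^2\ge L\sigma^2-o(1). \tag{B.4}$$

**Part 2.** We show that $\sigma\ge c$. Let $\psi=u/r$ and $\Delta(e,e')=\bar\xi(e,e')+\psi(e')-\psi(e)$. The identity $u=Br+Au$ says that $\psi(e)=\mathbb E_\pi[\bar\xi+\psi(e')\mid e]$. Since $\pi$ has equal marginals, $\sigma^2=\mathbb E_\pi\Delta^2$.

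Let $\pi_0=P/n$ be the uniform distribution on steps, let $f$ be the link, and take norms of functions of steps under $\pi_0$. Because $\ddot x$ sums to zero within units and within periods, $P_j\ddot x=-\epsilon_j\ddot x$. Define

$$g=\ddot x_f+a\ddot x_e+a'\ddot x_{e'},\qquad a=\frac{\epsilon_2(1-\epsilon_1^2)}{1-\epsilon_1^2\epsilon_2^2},\qquad a'=\frac{\epsilon_1(1-\epsilon_2^2)}{1-\epsilon_1^2\epsilon_2^2}.$$

These coefficients lie in $[0,1/2]$ and satisfy $a+a'\epsilon_1\epsilon_2=\epsilon_2$ and $a'+a\epsilon_1\epsilon_2=\epsilon_1$. Hence $\mathbb E_{\pi_0}[g\mid e]=\mathbb E_{\pi_0}[g\mid e']=0$, and

$$-\mathbb E_{\pi_0}[g\Delta]=\mathbb E_{\pi_0}[gx_f]=(1-a\epsilon_2-a'\epsilon_1)\|\ddot x\|_2^2\ge\tfrac12\|\ddot x\|_2^2 .$$

Since $\|g\|_2\le2\|\ddot x\|_2$, it follows that $\|\Delta\|_2\ge\sqrt{c_W}/4$.

Next, $\pi/\pi_0\ge\ell(e)r(e')/R$. The Cauchy–Schwarz inequality and Lemma B.2 (a) therefore give $\|\Delta\|_1\le C\sigma$. Also $\|\psi\|_{8/3}\le\|u\|_4\|1/r\|_8\le C$. Thus

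$$\sqrt{c_W}/4\le\|\Delta\|_2\le\|\Delta\|_1^{1/5}\|\Delta\|_{8/3}^{4/5}\le C\sigma^{1/5}.$$

**Part 3.** Reversal is a bijection of $\mathcal C$. It changes the sign of $x(\Gamma)$ and, by (2.1), multiplies $A(\Gamma)$ by $e^{-(\beta-b)x(\Gamma)}$. Hence

$$\mathbb E\bar G=\frac12\sum_{\Gamma\in\mathcal C}A(\Gamma)\,x(\Gamma)\big\{1-e^{-(\beta-b)x(\Gamma)}\big\}.$$

Every nonzero term has the sign of $\beta-b$. Because $|1-e^{-z}|\ge\frac12\min(|z|,1)$ and $|x(\Gamma)|\le2L$, its absolute value is at least $\frac12A(\Gamma)x(\Gamma)^2\min\{|\beta-b|,1/(2L)\}$. The second claim follows from (B.4) and Part 2. ∎

**Proof of Lemma B.4.**

**Part 1.** Expand $\bar G$ in products of the independent, centred variables $y_e/\mu_e-1$, whose variances are at most $v$. Writing $\Gamma\supseteq U$ when every cell of $U$ is a state of $\Gamma$,

$$\operatorname{Var}(\bar G)\le\sum_{U\ne\emptyset}v^{|U|}\Big(\sum_{\Gamma\in\mathcal C,\,\Gamma\supseteq U}x(\Gamma)A(\Gamma)\Big)^2=\sum_{\Gamma,\Gamma'\in\mathcal C}x(\Gamma)x(\Gamma')A(\Gamma)A(\Gamma')\big(\kappa^{|\Gamma\cap\Gamma'|}-1\big).$$

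Let $c_1=v$ and $c_j=v^2\kappa^{j-2}$ for $j\ge2$, so that $c_j\le\kappa^j$. Compare $\kappa^{|\Gamma\cap\Gamma'|}-1$ with $\sum_{\mathsf p}c_{|\mathsf p|}$. Here $\mathsf p$ runs over the walks with $|\mathsf p|\le L/2$ states that occur as a stretch of both $\Gamma$ and $\Gamma'$.

For a pair that is not tangled, the two quantities are equal. To see this, group the nonempty subsets of the shared run by their first and last elements. For a tangled pair, they differ by at most $L^2\kappa^{|\Gamma\cap\Gamma'|}$. By Lemma B.1 (c) and (B.1), replacing one by the other changes the double sum by at most $R^{2L}n^{-1-\delta+o(1)}=o(1/n)$.

Let $g_{\mathsf p}$ be the sum of $x(\Gamma)A(\Gamma)$ over the admissible $\Gamma$ that begin with $\mathsf p$. By rotation, the corresponding sum over those that contain $\mathsf p$ is $Lg_{\mathsf p}$. Therefore

$$\operatorname{Var}(\bar G)\le L^2\sum_{j\le L/2}\kappa^j\sum_{|\mathsf p|=j}g_{\mathsf p}^2+o(1/n). \tag{B.5}$$

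**Part 2.** Define $g_{\mathsf p}^*$ like $g_{\mathsf p}$, with all closed walks in place of the admissible ones. Let $b_{\mathsf p}$ be $D^{-L}$ times the number of inadmissible closed walks that begin with $\mathsf p$. Then $|g_{\mathsf p}-g^*_{\mathsf p}|\le2LR^Lb_{\mathsf p}$. For $|\mathsf p|=j\le L/2$, Lemma B.1 (a) and (b) give

$$b_{\mathsf p}\le\frac{2D^{1-j}}n,\qquad\sum_{|\mathsf p|=j}b_{\mathsf p}\le n^{-\delta+o(1)}.$$

Since $\kappa<D$, it follows that $\sum_j\kappa^j\sum_{|\mathsf p|=j}(g_{\mathsf p}-g^*_{\mathsf p})^2=o(1/n)$.

**Part 3.** Let $\mathsf p=(e_1,\dots,e_j)$ and $l=L-j+1$. Let $\bar\xi(\mathsf p)$ be the sum of $\bar\xi$ over the steps of $\mathsf p$, so that $|\bar\xi(\mathsf p)|\le4j$. Then

$$g^*_{\mathsf p}=A(\mathsf p)\big[\{L\bar m+\bar\xi(\mathsf p)\}A^l(e_j,e_1)+S_l(e_j,e_1)\big].$$

Put $Y=1+r+\ell+|u|+|u^*|$. By Lemma B.2, $\|Y\|_4\le C$ and

$$|g^*_{\mathsf p}|\le Cn^{-1}A(\mathsf p)\,(j+L|\bar m|)\,Y(e_1)Y(e_j).$$

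Moreover, $A(\mathsf p)^2\le(R^2/D)^{j-1}P(\mathsf p)$, and

$$\sum_{|\mathsf p|=j}P(\mathsf p)Y(e_1)^2Y(e_j)^2=n\langle Y^2,P^{j-1}Y^2\rangle\le n\|Y\|_4^4 .$$

Consequently,

$$\sum_{j\le L/2}\kappa^j\sum_{|\mathsf p|=j}(g^*_{\mathsf p})^2\le\frac Cn\sum_{j\ge1}\Big(\frac{R^2\kappa}D\Big)^{j-1}(j+L|\bar m|)^2\le\frac{C(1+L^2\bar m^2)}n,$$

because $R^2\kappa/D\le R^2\zeta<1$. Combining this with Part 2 and (B.5) completes the proof. ∎
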